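# On Learned Sketches with Fewer Rows than Unknowns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a learned sketch can be for two tasks in numerical linear algebra: least-squares regression and approximate matrix multiplication. Relative-error guarantees for sketched least squares require at least as many rows as unknowns. Learned sketches are also run with fewer rows, and the solver then returns a minimum-norm solution.

We ask how many rows this solution needs in order to compete with a $k$-dimensional space of solutions. For a fixed design matrix with condition number $\kappa$, the answer grows as $k\log\kappa$. Our results are:

- The optimal worst-case approximation factor that $m$ rows can guarantee on every response is exactly $\cosh^2(\ln\kappa/\lfloor m/k\rfloor)$.
- In expectation over any distribution of responses, $O(k\log(2\kappa))$ rows match the best $k$-dimensional space with no loss. We determine the number of rows up to an absolute constant for every design and every approximation factor. When the leverage scores are small, a CountSketch with a random pattern and learned values comes within a factor $1+\varepsilon$.
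- A sketched matrix product comes within $1+\varepsilon$ of the best rank-$k$ approximation of the product, in spectral norm, with $(2/\pi^2+o(1))\,k\ln\kappa\ln(1/\varepsilon)$ rows. This is optimal, including the constant.

## 1 Introduction

Sketching replaces a large linear algebra problem by a small one with nearly the same solution. Its guarantees are well understood for least squares [Sar06, CW17, EW26] and for matrix products [Sar06, CNW16]. See [Woo14] for a survey.

To fit a design $A\in\mathbb R^{n\times d}$ to responses $B$, one chooses a sketch $S\in\mathbb R^{m\times n}$ and returns $(SA)^+SB$. The usual analysis asks $S$ to embed the column space of $A$. For a design of full rank, this forces $m\ge d$.

Indyk, Vakilian and Yuan [IVY19] proposed to keep the solver and learn the sketch from data. Liu, Liu, Vakilian, Wan and Woodruff [LLV+20] carried this idea over to regression. Their theorem assumes $\mathrm{poly}(d/\varepsilon)$ rows, yet four of the nine least-squares settings in their Table 8.1 have $m<d$. In those settings the sketched system is underdetermined, and the pseudoinverse selects its solution of least norm.

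What can a learned sketch achieve in this regime? With $k$ rows, the output lies in a space of dimension at most $k$. The best $k$-dimensional space of solutions is therefore the natural benchmark. One might expect $O(k)$ well-chosen rows to reach it. We show that they do not, even if the sketch is chosen with full knowledge of the instance. The sketch has to spend about $k$ rows on each scale of singular values of $A$. The same obstruction arises when a product $AX$ is approximated by $(AS^\top)(SX)$. For $\kappa\ge2$, the worst-case row counts are as follows.

| Task and guarantee | Number of rows |
|---|---|
| Regression, factor $1+\varepsilon$ on every response | exactly $k\lceil\ln\kappa/\operatorname{arsinh}\sqrt\varepsilon\,\rceil$ |
| Regression in expectation, any constant factor $\alpha\ge1$ | $\Theta(k\log\kappa)$ |
| Product, Frobenius norm, any constant factor $\alpha\ge1$ | $\Theta(k\log\kappa)$ |
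| Product, spectral norm, factor $1+\varepsilon$, orthonormal rows | exactly $k\lceil\ln\kappa/\operatorname{arcosh}(1+\varepsilon)\rceil$ |
| Product, spectral norm, factor $1+\varepsilon$, any sketch | $(2/\pi^2+o(1))\,k\ln\kappa\ln(1/\varepsilon)$ |

Our upper bounds fix the design and let the response vary, whereas both vary in the experiments of [LLV+20]. The sketches are dense except in Theorem 4.2. We also keep the solver unchanged, as the learned sketching framework does. A solver restricted to the benchmark space would need only $k$ rows, so our bounds measure the cost of learning the sketch alone.

**Related work on learned and undersized sketches.** Later papers learn sparsity patterns [LLL+23], learn from few examples [IWW21], and prove generalization bounds [BIW22]. For ridge regression, the number of rows can depend on the statistical dimension in place of $d$ [ACW16]. Random sketches with $m<d$ are analyzed asymptotically in [CZYS23, LPJ+24]. We know of no earlier bounds on the best sketch for our question.

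**Related work on the tools.** The case $m=k$ of our first result is the Kantorovich inequality [Kan48, GR59], which also measures the inefficiency of wrongly weighted least squares [BW75]. Theorem 3.2 extends it, with the exact constant, to every $m$. Our spectral-norm construction uses the singular value bounds of Beckermann and Townsend [BT17]. It truncates the solution of a Riccati equation, an idea familiar from stochastic model reduction [DP84].

## 2 Preliminaries

All our constructions treat singular values of similar size together.

**Definition 2.1 (Bands).** For $\rho>1$, a *$\rho$-banding* of $A$ partitions its nonzero singular values into groups, called bands, in each of which the largest is at most $\rho$ times the smallest. The *standard* $\rho$-banding uses the intervals $[\rho^j\sigma_{\min},\rho^{j+1}\sigma_{\min})$. If these contain $d_0,d_1,\dots$ singular values, counted with multiplicity, we set
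$$r_k(A,\rho)=\sum_j\min\{k,d_j\}.$$

**Definition 2.2 (CountSketch).** A CountSketch with pattern $h:[n]\to[m]$ is an $m\times n$ matrix whose $i$-th column is zero outside row $h(i)$. Its values may be arbitrary reals.

**Notation.** We write $A=U\Sigma W^\top$ for the compact SVD of $A\neq0$, and $U_j,\Sigma_j,W_j$ for the parts belonging to band $j$. The condition number is $\kappa(A)=\sigma_{\max}/\sigma_{\min}$, taken over nonzero singular values. If $\kappa(A)\le\rho^J$ for a positive integer $J$, then $A$ has a $\rho$-banding with at most $J$ bands. We write $|x|$ for the Euclidean norm and $[C]_k$ for the rank-$k$ truncated SVD of $C$. For a sketch $S$ and a subspace $V\subseteq\mathbb R^d$, define
$$\mathcal L(S,B)=\|A(SA)^+SB-B\|_F^2,\qquad \operatorname{cost}(V,B)=\min_{\operatorname{col}(X)\subseteq V}\|AX-B\|_F^2 .$$

## 3 Learning-Based Least Squares Regression

Suppose that training has identified a space $V$ of likely solutions. We call $S$ *$\alpha$-competitive with $V$* if $\mathcal L(S,b)\le\alpha\operatorname{cost}(V,b)$ for every $b\in\mathbb R^n$.

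**Learning-free sketching algorithm.** The classical method runs Algorithm 1 with a random $S$. If $A$ has full column rank, it needs $d$ rows even when $\dim V=1$. With fewer rows, a Gaussian vector $x$ almost surely lies outside $\operatorname{row}(SA)$. The loss on $b=Ax$ is then positive, while the cost of $V=\operatorname{span}(x)$ is zero.

> **Algorithm 1** SKETCH-REGRESSION [Sar06, CW17]
>
> **Require:** $A$, $B$, $S$
>
> 1. **return** $(SA)^+SB$

**Learned sketching algorithm.** For a suitable sketch, the fitted values of Algorithm 1 are an oblique projection of the response. This projection can magnify the part of the response that it does not fit. To limit the magnification, we confine each row of the sketch to one band.

> **Algorithm 2** BANDED-SKETCH
>
> **Require:** a $\rho$-banding of $A$, and for each band a matrix $F_j$ with orthonormal columns and as many rows as $\Sigma_j$
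>
> 1. $S_j\leftarrow F_j^\top\Sigma_j^{-2}U_j^\top$ for each band $j$
> 2. **return** the matrix $S$ obtained by stacking the $S_j$

**Lemma 3.1.** *For the output $S$ of Algorithm 2, there are matrices $N_j$ with $N_jF_j=0$ and $\|N_j\|_2\le\sinh(\ln\rho)$ such that*
$$A(SA)^+S=\sum_jU_jF_j(F_j^\top+N_j)U_j^\top .$$
*Consequently, writing $C_j=U_j^\top B$ and $R=(I-UU^\top)B$,*
$$\mathcal L(S,B)=\|R\|_F^2+\sum_j\Big(\|(I-F_jF_j^\top)C_j\|_F^2+\|N_jC_j\|_F^2\Big).\tag{3.1}$$
*If $\operatorname{col}(F_j)=U_j^\top AV$ for every $j$, then $S$ is $\cosh^2(\ln\rho)$-competitive with $V$.*

In the worst case, no sketch improves on this construction.

**Theorem 3.2 (Exact approximation factor).** *Let $\kappa>1$ and $m\ge k\ge1$. Put $J=\lfloor m/k\rfloor$ and*
$$\alpha^*=\cosh^2\Big(\frac{\ln\kappa}{J}\Big)=\frac{(\kappa^{1/J}+\kappa^{-1/J})^2}{4}.$$

1. *For every $A$ with $\kappa(A)\le\kappa$ and every $V$ of dimension at most $k$, some sketch with at most $m$ rows is $\alpha^*$-competitive with $V$.*
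2. *There are such $A$ and $V$ for which no sketch with at most $m$ rows is $\alpha$-competitive for any $\alpha<\alpha^*$.*

*Hence the factor $1+\varepsilon$ requires exactly $k\lceil\ln\kappa/\operatorname{arsinh}\sqrt\varepsilon\,\rceil$ rows in the worst case.*

In particular, $2k-1$ rows guarantee no more than $k$ rows do, namely a factor of about $\kappa^2/4$. One further row lowers this to about $\kappa/4$.

## 4 Learning-Based Multiple-Response Regression

Now let $B\in\mathbb R^{n\times d'}$ be drawn from a distribution $\mathcal D$ with finite second moments. The training objective is $\mathbb E\,\mathcal L(S,B)$, and the benchmark is
$$\mathrm{OPT}_k(\mathcal D)=\min_{\dim V\le k}\mathbb E\operatorname{cost}(V,B).$$
For a single instance, this is the optimum $\min_{\operatorname{rank}X\le k}\|AX-B\|_F^2$ of reduced-rank regression [Ize75]. Let $m^*(A,k,\alpha)$ be the least $m$ such that every $\mathcal D$ admits a sketch with at most $m$ rows and $\mathbb E\,\mathcal L(S,B)\le\alpha\,\mathrm{OPT}_k(\mathcal D)$.

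**Learned sketching algorithm.** We run principal component analysis in each band and keep $3k$ directions. What the extra $2k$ directions capture pays for the last term of (3.1). This removes the dependence on $\varepsilon$.

> **Algorithm 3** LEARN-BANDED-SKETCH
>
> **Require:** $A$, $k$, $\mathcal D$
>
> 1. Form the standard $2$-banding of $A$
> 2. $\Gamma_j\leftarrow U_j^\top\,\mathbb E[BB^\top]\,U_j$ for each band $j$
> 3. $F_j\leftarrow$ the top $\min\{3k,d_j\}$ eigenvectors of $\Gamma_j$
> 4. **return** BANDED-SKETCH with these $F_j$

**Theorem 4.1 (Optimal size for every design).** *Algorithm 3 returns a sketch with at most $3r_k(A,2)\le3k(1+\log_2\kappa(A))$ rows that satisfies*
$$\mathbb E\,\mathcal L(S,B)\le\mathrm{OPT}_k(\mathcal D).$$
*Moreover, for every $A$, every $k\ge1$ and every $\alpha\ge1$,*
$$\tfrac16\,r_k(A,2\alpha)<m^*(A,k,\alpha)\le9\,r_k(A,2\alpha).$$
*The lower bound holds already for a distribution supported on one matrix $B$.*

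For example, take $\alpha$ constant and $k\le d$. A Zipfian spectrum $\sigma_i=i^{-a}$, with $a>0$ constant, needs $\Theta(k\log(2d/k))$ rows. The spectrum $\sigma_i=2^{-i}$ needs $\Theta(d)$ rows even for $k=1$.

**Sparse sketches.** When no row of $A$ is too influential, the same size is attained by the sketches that [LLV+20] call *learned (random pattern)*.

**Theorem 4.2 (Learned CountSketch).** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1$, and let $m$ be the number of rows returned by Algorithm 3. Suppose every row of $U$ has squared norm at most*
$$\mu=c\min\{\varepsilon^2/m^2,\ 1/(m\ln(2d))\}.$$
*With probability at least $0.9$, a uniformly random pattern $h:[n]\to[m]$ admits values, given in closed form, for which the CountSketch $S$ satisfies $\mathbb E\,\mathcal L(S,B)\le(1+\varepsilon)\mathrm{OPT}_k(\mathcal D)$.*

Some such assumption is necessary. If $A=I_d$ and $B\in\mathbb R^{d\times2}$ has pairwise linearly independent rows, then $\mathrm{OPT}_2=0$. Zero loss requires $\operatorname{col}(B)\subseteq\operatorname{row}(S)$, which forces a CountSketch to have $d$ rows.

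**Remark 4.3.** Suppose that $\|B\|_F\le1$ almost surely and that Algorithm 3 is run on the empirical distribution of $n_{\rm tr}$ independent samples. Its expected test loss is then at most $\mathrm{OPT}_k(\mathcal D)+\sqrt{2m/n_{\rm tr}}$.

## 5 Learning-Based Matrix Multiplication

Given $A\in\mathbb R^{n\times d}$ and $X\in\mathbb R^{d\times d'}$, a sketch $S\in\mathbb R^{m\times d}$ shortens the inner dimension and returns $(AS^\top)(SX)$. We compare its error with that of $[AX]_k$. Applying two different maps to the two factors would attain $[AX]_k$ with inner dimension $k$. The question is what a single sketch can do.

**Learning-free sketching algorithm.** A random sketch with $O(s/\varepsilon^2)$ rows has spectral error $\varepsilon\|A\|_2\|X\|_2$, where $s$ bounds the stable ranks of the factors [CNW16]. The guarantee for the deterministic method of [MMG17] also scales with the norms of the factors. Such bounds can exceed $\|AX-[AX]_k\|_2$ by an arbitrary factor.

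**Learned sketching algorithm.** On $B=AX$, Algorithm 1 fits $APX$, where $P$ is the orthogonal projection onto $\operatorname{row}(SA)$. Sections 3 and 4 therefore supply product sketches with orthonormal rows. For the spectral norm, it is exponentially better in $\varepsilon$ to give the rows in each band decaying weights. Lemma A.6 constructs them.

Let $m_2(k,\kappa,\varepsilon)$ be the least $m$ such that, for all $A$ with $\kappa(A)\le\kappa$ and all $X$, some $S$ with at most $m$ rows satisfies
$$\|AX-AS^\top SX\|_2\le(1+\varepsilon)\|AX-[AX]_k\|_2.\tag{5.1}$$

**Theorem 5.1 (Relative-error matrix multiplication).** *Let $\kappa>1$ and $0<\varepsilon<1$.*

1. *For every $\rho>1$,*
$$\frac{2}{\pi^2}\,k\ln\kappa\,\ln\frac1{2\varepsilon}\ \le\ m_2(k,\kappa,\varepsilon)\ \le\ k\Big\lceil\frac{\ln\kappa}{\ln\rho}\Big\rceil\Big\lceil\frac2{\pi^2}\ln(2\rho)\ln\frac{8\rho}{\varepsilon}\Big\rceil .$$
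*Thus $m_2=\Theta(k\log\kappa\log(1/\varepsilon))$ for $\kappa\ge2$ and $\varepsilon\le1/4$. As $\kappa\to\infty$ and $\varepsilon\to0$, uniformly in $k$,*
$$m_2=(2/\pi^2+o(1))\,k\ln\kappa\ln(1/\varepsilon).$$
2. *If $S$ must have orthonormal rows, the corresponding number is exactly $k\lceil\ln\kappa/\operatorname{arcosh}(1+\varepsilon)\rceil$.*
3. *Fix $A$ and $\alpha\ge1$. The least $m$ such that every $X$ admits a sketch with at most $m$ rows and $\|AX-AS^\top SX\|_F^2\le\alpha\|AX-[AX]_k\|_F^2$ lies between $\frac16r_k(A,2\alpha)$ and $9r_k(A,2\alpha)$.*

## 6 Conclusions

We determined how many rows a learned sketch needs to compete with a rank-$k$ solution, for regression and for matrix multiplication. Learning replaces the number of unknowns by about $k$ rows per scale of the spectrum, and no training procedure can do better in the worst case. This suggests preconditioning the design before learning a sketch with $m<d$. Open directions include distributions in which the design varies, sparse sketches for designs with large leverage scores, and the exact value of $m_2$.

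## References

[ACW16] H. Avron, K. L. Clarkson, and D. P. Woodruff. Sharper bounds for regularized data fitting. arXiv:1611.03225, 2016.

[BIW22] P. Bartlett, P. Indyk, and T. Wagner. Generalization bounds for data-driven numerical linear algebra. In *COLT*, 2022.

[BT17] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38(4), 2017.

[BW75] P. Bloomfield and G. S. Watson. The inefficiency of least squares. *Biometrika*, 62(1), 1975.

[CNW16] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

[CW17] K. L. Clarkson and D. P. Woodruff. Low-rank approximation and regression in input sparsity time. *J. ACM*, 63(6), 2017.

[CZYS23] X. Chen, Y. Zeng, S. Yang, and Q. Sun. Sketched ridgeless linear regression: The role of downsampling. In *ICML*, 2023.

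[DP84] U. B. Desai and D. Pal. A transformation approach to stochastic model reduction. *IEEE Trans. Automat. Control*, 29(12), 1984.

[EW26] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[GR59] W. Greub and W. Rheinboldt. On a generalization of an inequality of L. V. Kantorovich. *Proc. Amer. Math. Soc.*, 10, 1959.

[IVY19] P. Indyk, A. Vakilian, and Y. Yuan. Learning-based low-rank approximations. In *NeurIPS*, 2019.

[IWW21] P. Indyk, T. Wagner, and D. P. Woodruff. Few-shot data-driven algorithms for low rank approximation. In *NeurIPS*, 2021.

[Ize75] A. J. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.*, 5(2), 1975.

[Kan48] L. V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Mat. Nauk*, 3(6), 1948.

[LLL+23] Y. Li, H. Lin, S. Liu, A. Vakilian, and D. P. Woodruff. Learning the positions in CountSketch. In *ICLR*, 2023.

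[LLV+20] S. Liu, T. Liu, A. Vakilian, Y. Wan, and D. P. Woodruff. On learned sketches for randomized numerical linear algebra. arXiv:2007.09890, 2020.

[LPJ+24] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*, 6(1), 2024.

[MMG17] Y. Mroueh, E. Marcheret, and V. Goel. Co-occurring directions sketching for approximate matrix multiply. In *AISTATS*, 2017.

[Sar06] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[Woo14] D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.*, 10(1–2), 2014.

## A Missing Proofs

### A.1 Missing Proofs in Section 3

**Proof of Lemma 3.1.** The blocks $S_jA=F_j^\top\Sigma_j^{-1}W_j^\top$ have full row rank and mutually orthogonal row spaces. Hence
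$$A(SA)^+S=\sum_jU_jF_j(F_j^\top G_jF_j)^{-1}F_j^\top G_jU_j^\top,$$
where $G_j$ is any positive multiple of $\Sigma_j^{-2}$. Choose the multiple so that the spectrum of $G_j$ lies in $[1/\rho,\rho]$, and drop the index $j$. Set $N=(F^\top GF)^{-1}F^\top G-F^\top$. Then $NF=0$ and the stated formula holds.

Let $v\perp\operatorname{col}(F)$ be nonzero, and put $z=v-FNv$. We have $F^\top Gz=0$, so $z^\top Gz=v^\top Gz$. The bound on the spectrum gives $I+G^2\preceq(\rho+\rho^{-1})G$. Therefore
$$2|z||Gz|\le|z|^2+|Gz|^2\le(\rho+\rho^{-1})\,z^\top Gz\le(\rho+\rho^{-1})|v||Gz|.$$
This is the usual proof of the Kantorovich inequality, and it shows $|z|\le\cosh(\ln\rho)|v|$. Since $|z|^2=|v|^2+|Nv|^2$, we get $\|N\|_2\le\sinh(\ln\rho)$. Equation (3.1) follows from the Pythagorean theorem.

For the last claim, note that $N_jC_j=N_j(I-F_jF_j^\top)C_j$. So (3.1) is at most
$$\cosh^2(\ln\rho)\Big(\|R\|_F^2+\sum_j\|(I-F_jF_j^\top)C_j\|_F^2\Big).$$
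The expression in parentheses is at most $\|B\|_F^2$. It is unchanged when $B$ is replaced by $B-AX$ with $\operatorname{col}(X)\subseteq V$, so it is at most $\operatorname{cost}(V,B)$. ∎

All our lower bounds use the following configuration.

**Definition A.1 (Separated system).** Let $D=\operatorname{diag}(s_1,\dots,s_r)$ have positive diagonal. Partition $[r]$ into $k$ possibly empty sets, called *chains*, and let the columns of $Y\in\mathbb R^{r\times k}$ be their indicator vectors. The pair $(D,Y)$ is *$\rho$-separated* if the values $s_i$ at any two indices of one chain differ by a factor of at least $\rho$.

Given $\kappa>1$ and $m\ge k$, put $J=\lfloor m/k\rfloor$ and $\rho=\kappa^{1/J}$. The *geometric system* is
$$D=\operatorname{diag}(I_k,\rho I_k,\dots,\rho^JI_k),\qquad Y=[I_k\ \cdots\ I_k]^\top.$$
It is $\rho$-separated, has $\kappa(D)=\kappa$, and has dimension $r=(J+1)k>m$.

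The next inequality says that a vector orthogonal to the columns of $Y$ cannot concentrate at one scale.

**Lemma A.2.** *Let $(D,Y)$ be $\rho$-separated and put $\eta=\ln\rho>0$. If $Y^\top q=0$, then for every $t>0$,*
$$\tfrac12\big(t^{-2}|Dq|^2+t^2|D^{-1}q|^2\big)\ge\cosh(\eta)\,|q|^2 .$$

*Proof.* Both sides are sums over chains. So we may assume that there is one chain, in increasing order, with $\sum_iq_i=0$. Put $x_i=\ln(s_i/t)$ and
$$w(x)=\cosh2x-\cosh\eta=2\sinh(x-\eta/2)\sinh(x+\eta/2).$$
We must show that $\sum_iw(x_i)q_i^2\ge0$. The function $w$ is negative only on $(-\eta/2,\eta/2)$, and this interval contains at most one $x_i$. If it contains none, we are done.

Suppose that it contains $x_a$. For $l\ne0$, separation gives $|x_{a+l}|\ge|x_a+l\eta|>\eta/2$. Hence $w(x_{a+l})\ge w(x_a+l\eta)>0$. Summing the identity
$$\frac{2\sinh\eta}{w(x)}=\coth(x-\eta/2)-\coth(x+\eta/2)$$
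over $x\in x_a+\eta\mathbb Z$ gives a telescoping series with value $-2$. Thus
$$\sum_{i\ne a}\frac1{w(x_i)}\le\sum_{l\ne0}\frac1{w(x_a+l\eta)}=\frac1{|w(x_a)|}-\frac1{\sinh\eta}<\frac1{|w(x_a)|}.$$
By the Cauchy–Schwarz inequality,
$$|w(x_a)|\,q_a^2=|w(x_a)|\Big(\sum_{i\ne a}q_i\Big)^2\le\sum_{i\ne a}w(x_i)q_i^2.\qquad∎$$

**Lemma A.3.** *In the setting of Lemma A.2, let $Q$ be symmetric with $QY=0$.*

1. $\|DQD^{-1}\|_F^2\ge\cosh(\eta)\,\|Q\|_F^2$.
2. *If $Q$ is a nonzero orthogonal projection, then $\|DQD^{-1}\|_2\ge\cosh\eta$.*

*Proof.* By symmetry,
$$\|DQD^{-1}\|_F^2=\sum_{i,l}\tfrac12\big(s_i^2/s_l^2+s_l^2/s_i^2\big)Q_{il}^2.$$
Apply Lemma A.2 to column $l$ of $Q$ with $t=s_l$, and sum over $l$. This proves part 1.

For part 2, optimizing $t$ in Lemma A.2 gives $|Dq||D^{-1}q|\ge\cosh\eta$ for every unit $q\in\operatorname{col}(Q)$. Diagonalize the form $|Dq|^2$ on $\operatorname{col}(Q)$. This yields an orthonormal basis $q_1,\dots,q_p$ for which the vectors $Dq_i$ are mutually orthogonal. Since $DQD^{-1}=\sum_i(Dq_i)(D^{-1}q_i)^\top$,
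$$\|DQD^{-1}\|_F^2=\sum_i|Dq_i|^2|D^{-1}q_i|^2\ge p\cosh^2\eta .$$
The matrix has rank $p$, so the claim follows. ∎

**Proof of Theorem 3.2.** For part 1, take a $\kappa^{1/J}$-banding with at most $J$ bands, and let $F_j$ be an orthonormal basis of $U_j^\top AV$. The sketch has at most $Jk\le m$ rows, and Lemma 3.1 applies.

For part 2, take the geometric system, with $A=D$ and $V=\operatorname{col}(Y)$. Let $S$ be $\alpha$-competitive with at most $m$ rows. The orthogonal projection $Q=I-(SD)^+SD$ is nonzero because $m<r$, and
$$\mathcal L(S,b)=|DQD^{-1}b|^2.$$
Every $b\in DV$ has cost zero, so $QY=0$. Every $b$ has cost at most $|b|^2$, so Lemma A.3 gives $\alpha\ge\|DQD^{-1}\|_2^2\ge\alpha^*$.

Finally, $\alpha^*\le1+\varepsilon$ holds exactly when $J\ge\ln\kappa/\operatorname{arsinh}\sqrt\varepsilon$. With fewer than $k$ rows no finite factor is possible, even for $A=I_k$ and $V=\mathbb R^k$. ∎

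### A.2 Missing Proofs in Section 4

We first show that a single instance can enforce the constraint $QY=0$. For a separated system and $\gamma>0$, let $X_\gamma=[\gamma Y\ \ D^{-1}]$. Then $DX_\gamma=[\gamma DY\ \ I_r]$, and the first block has rank at most $k$. Hence
$$\|DX_\gamma-[DX_\gamma]_k\|_2\le1,\qquad\|DX_\gamma-[DX_\gamma]_k\|_F^2\le r.\tag{A.1}$$

**Lemma A.4.** *Let $\|\cdot\|$ be the spectral or Frobenius norm, and let $\mathcal Q$ be a closed set of $r\times r$ matrices. Suppose that $\|DQD^{-1}\|>\beta$ for every $Q\in\mathcal Q$ with $QY=0$. Then there is a $\gamma$ such that $\|DQX_\gamma\|>\beta$ for every $Q\in\mathcal Q$.*

*Proof.* Otherwise, for each integer $\gamma\ge1$, some $Q_\gamma\in\mathcal Q$ has $\|DQ_\gamma D^{-1}\|\le\beta$ and $\|DQ_\gamma Y\|\le\beta/\gamma$. This sequence is bounded, and any limit point contradicts the hypothesis. ∎

Let $\mathcal Q_m$ be the set of symmetric $Q$ with $\operatorname{rank}(I-Q)\le m$. This set is closed. Each of its members has the eigenvalue $1$ with multiplicity at least $r-m$.

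**Proof of Theorem 4.1.** *Guarantee for Algorithm 3.* The row count is immediate. Let $\lambda_{j,1}\ge\lambda_{j,2}\ge\cdots$ be the eigenvalues of $\Gamma_j$. If $\dim V\le k$, then each $U_j^\top AV$ has dimension at most $k$. Bounding the cost band by band gives
$$\mathrm{OPT}_k(\mathcal D)\ge\mathbb E\|R\|_F^2+\sum_j\sum_{i>k}\lambda_{j,i}.\tag{A.2}$$

If $d_j\le3k$, band $j$ contributes zero to (3.1). Otherwise $N_j$ has $3k$ rows and norm at most $\sinh(\ln2)=3/4$. So $\|N_j\|_F^2\le27k/16\le2k$. Since $N_jF_j=0$, the expected contribution of the band is
$$\sum_{i>3k}\lambda_{j,i}+\operatorname{tr}(N_j\Gamma_jN_j^\top)\le\sum_{i>3k}\lambda_{j,i}+2k\lambda_{j,3k+1}\le\sum_{i>k}\lambda_{j,i}.$$
Summing over bands and using (A.2) proves the guarantee.

*Upper bound on $m^*$.* If $\alpha<2$, each standard $2\alpha$-band meets at most three standard $2$-bands. As $\min\{k,\cdot\}$ is monotone and subadditive, $r_k(A,2)\le3r_k(A,2\alpha)$. Algorithm 3 then suffices.

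If $\alpha\ge2$, put $\rho=(2\alpha)^{1/4}$. Then $\cosh^2(\ln\rho)\le\rho^2\le\alpha$ and $r_k(A,\rho)\le4r_k(A,2\alpha)$. Apply Lemma 3.1 to the standard $\rho$-banding and an optimal $V$.

*Lower bound on $m^*$.* Group the standard $2\alpha$-bands by their index modulo $3$. One group contributes some $r\ge r_k(A,2\alpha)/3$ to the sum defining $r_k(A,2\alpha)$. Select $\min\{k,d_j\}$ singular values from each band of that group, and place values from the same band in different chains. Values from different selected bands differ by a factor greater than $(2\alpha)^2\ge4\alpha$. We thus obtain a $4\alpha$-separated system $(D,Y)$ of dimension $r$. Let $U'$ and $W'$ hold the corresponding singular vectors.

Suppose that $m\le r_k(A,2\alpha)/6$, so that $m\le r/2$. By Lemma A.3, every $Q\in\mathcal Q_m$ with $QY=0$ satisfies
$$\|DQD^{-1}\|_F^2\ge\cosh(\ln4\alpha)\cdot r/2>\alpha r.$$
Choose $\gamma$ by Lemma A.4 with $\beta=\sqrt{\alpha r}$. Set $X=W'X_\gamma$, so that $AX=U'DX_\gamma$.

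Let $H$ be any symmetric matrix of rank at most $m$. Then $U'^\top A(I-H)X=DQX_\gamma$, where $Q=I-W'^\top HW'\in\mathcal Q_m$. Together with (A.1), this gives
$$\|A(I-H)X\|_F^2>\alpha r\ge\alpha\|AX-[AX]_k\|_F^2.\tag{A.3}$$
Now take $B=AX$ and $H=(SA)^+SA$. The left side is $\mathcal L(S,B)$, and the right side is $\alpha\,\mathrm{OPT}_k$. ∎

**Proof of Theorem 4.2.** Let $S_0$ be the output of Algorithm 3. Since $S_0A$ has full row rank, multiplying $S_0$ on the left by an invertible matrix does not change $(S_0A)^+S_0$. We may therefore assume that $S_0=TU^\top$, where $T$ has orthonormal rows $t_1^\top,\dots,t_m^\top$. By Lemma 3.1,
$$\|A(S_0A)^+\|_2=\|A(S_0A)^+S_0\|_2\le\sqrt{1+9/16}=5/4.$$

Let $u_i^\top$ be the rows of $U$, and let $E_l=\sum_{h(i)=l}u_iu_i^\top$. This matrix has mean $I/m$. We use the matrix Chernoff bound [Tro12, Theorem 1.1] in the following form. If a sum of independent positive semidefinite matrices, each of norm at most $\mu$ and dimension at most $d$, has mean $\lambda I$, then its least eigenvalue is below $\lambda/2$ with probability at most $de^{-\lambda/(8\mu)}$. Since $m\le d$, a union bound shows that for small $c$ all $E_l\succeq I/(2m)$ with probability at least $0.95$.

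On this event, define the values by
$$S_{h(i),i}=t_{h(i)}^\top E_{h(i)}^{-1}u_i .$$
Then $SU=T$, so $SA=S_0A$ and $SB=S_0B+SR$. Row $l$ of $SR$ is $t_l^\top E_l^{-1}Z_l$, where $Z_l=\sum_{h(i)=l}u_iR_i$ and $R_i$ is row $i$ of $R$.

For fixed $B$, the matrix $Z_l$ is a sum of independent terms and has mean $U^\top R/m=0$. Hence $\mathbb E_h\|Z_l\|_F^2\le\mu\|R\|_F^2/m$. By Markov's inequality, with probability at least $0.95$ over $h$,
$$\sum_l\mathbb E_B\|Z_l\|_F^2\le20\mu\,\mathbb E_B\|R\|_F^2.$$
When both events hold,
$$\mathbb E_B\|SR\|_F^2\le80m^2\mu\,\mathbb E_B\|R\|_F^2\le80c\,\varepsilon^2\,\mathrm{OPT}_k(\mathcal D).$$

The residuals of $S$ and $S_0$ differ by $A(S_0A)^+SR$. By the triangle inequality and Theorem 4.1,
$$\mathbb E\,\mathcal L(S,B)\le\big(1+\tfrac54\sqrt{80c}\,\varepsilon\big)^2\,\mathrm{OPT}_k(\mathcal D).$$
For small $c$, the factor is at most $1+\varepsilon$. ∎

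**Proof of Remark 4.3.** By (3.1), $\mathcal L(S,B)=\|B\|_F^2+\langle\Psi,BB^\top\rangle$, where
$$\Psi=\sum_jU_j(N_j^\top N_j-F_jF_j^\top)U_j^\top,\qquad\|\Psi\|_F^2\le2m.$$
The empirical mean of $\|B\|_F^2$ is unbiased. The empirical mean of $BB^\top$ has expected Frobenius error at most $n_{\rm tr}^{-1/2}$. So the expected test loss exceeds the expected training loss by at most $\sqrt{2m/n_{\rm tr}}$. By Theorem 4.1, the training loss is at most the empirical cost of a space $V$ that is optimal for $\mathcal D$. That cost has expectation $\mathrm{OPT}_k(\mathcal D)$. ∎

### A.3 Missing Proofs in Section 5

**Lemma A.5** ([BT17], Theorem 2.1 and Corollary 3.2). *Let $M$ be symmetric with spectrum in $[a,b]$, where $0<a<b$. If $MK+KM$ has rank at most $k$, then for every integer $t\ge1$,*
$$\sigma_{tk+1}(K)\le4\exp\Big(-\frac{\pi^2t}{\ln(4b/a)}\Big)\|K\|_2.$$

We use this to build the weighted sketch within one band.

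**Lemma A.6.** *Let $\Sigma$ be a positive diagonal matrix with $\kappa(\Sigma)\le\rho$, where $\rho>1$. Let $\mathcal Y$ be a subspace of dimension at most $k$, and let $0<\varepsilon<1$. Put $t=\lceil\frac2{\pi^2}\ln(2\rho)\ln\frac{8\rho}\varepsilon\rceil$. Then some positive semidefinite $H$ of rank at most $tk$ fixes $\mathcal Y$ pointwise and satisfies $\|\Sigma(I-H)\Sigma^{-1}\|_2\le1+\varepsilon$.*

*Proof.* If $\mathcal Y$ is zero or the whole space, take $H=0$ or $H=I$, respectively. Otherwise write $M=\Sigma^2$ in blocks with respect to $\mathcal Y\oplus\mathcal Y^\perp$. Let $\Delta=M_{21}M_{11}^{-1}M_{12}$, so that $0\prec M_{22}-\Delta\preceq M_{22}$. Define
$$Q_2=M_{22}^{-1/2}\Big(M_{22}^{1/2}(M_{22}-\Delta)M_{22}^{1/2}\Big)^{1/2}M_{22}^{-1/2},\qquad Q=0\oplus Q_2 .$$
The square root is operator monotone, so $0\preceq Q\preceq I$. Also $Q_2M_{22}Q_2=M_{22}-\Delta$, and hence
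$$M-QMQ=\begin{bmatrix}M_{11}\\M_{21}\end{bmatrix}M_{11}^{-1}\begin{bmatrix}M_{11}&M_{12}\end{bmatrix}.$$
This matrix is positive semidefinite and has rank at most $k$. In particular, $\|\Sigma Q\Sigma^{-1}\|_2\le1$.

It remains to approximate $I-Q$ by a matrix of low rank. Let $K=(I-Q)(I+Q)^{-1}$. Then $0\preceq K\preceq I$, and
$$(I+Q)(MK+KM)(I+Q)=2(M-QMQ).$$
So Lemma A.5 applies with $b/a=\rho^2$. Our choice of $t$ gives $\sigma_{tk+1}(K)\le\varepsilon/(2\rho)$. Since $0\preceq I-Q\preceq2K$, at most $tk$ eigenvalues of $I-Q$ exceed $\varepsilon/\rho$.

Obtain $H$ from $I-Q$ by setting all other eigenvalues to zero. The space $\mathcal Y$ lies in the eigenspace of $I-Q$ for the eigenvalue $1$, which is kept. Finally,
$$\|\Sigma(I-H)\Sigma^{-1}\|_2\le\|\Sigma Q\Sigma^{-1}\|_2+\rho\,\|I-Q-H\|_2\le1+\varepsilon.\qquad∎$$

The matching lower bound comes from Harnack's inequality.

**Lemma A.7.** *For the geometric system, every $Q\in\mathcal Q_m$ with $QY=0$ satisfies*
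$$\|DQD^{-1}\|_2\ge1+\tfrac12\exp\Big(-\frac{\pi^2J}{2\ln\kappa}\Big).$$

*Proof.* Put $\eta=\ln\kappa/J$, $x=\pi^2/(2\eta)$ and $C=\|DQD^{-1}\|_2$. Since $Q$ is symmetric, we also have $\|D^{-1}QD\|_2=C$. As $m<r$, there is a real unit vector $v$ with $Qv=v$, and so $C\ge1$. Write $Q_{ij}$ and $v_i$, for $0\le i,j\le J$, for the blocks of size $k$.

*Step 1: the diagonal blocks have norm bounded away from $C$.* Fix $j$ and a unit vector $y\in\mathbb R^k$, and put $q_i=Q_{ij}y$. From $Y^\top Q=0$ we get $\sum_iq_i=0$. Apply $DQD^{-1}$ and $D^{-1}QD$ to the vector that has $y$ in block $j$ and zeros elsewhere. Averaging the two squared norms gives
$$\sum_i\cosh(2\eta(i-j))\,|q_i|^2\le C^2.$$
Moreover,
$$\sum_{l\ne0}\operatorname{sech}(2\eta l)\le\int_{-\infty}^\infty\operatorname{sech}(2\eta s)\,ds=\frac x\pi.$$
By the Cauchy–Schwarz inequality, $|q_j|^2=|\sum_{i\ne j}q_i|^2\le\frac x\pi(C^2-|q_j|^2)$. Hence
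$$\|Q_{jj}\|_2\le C\sqrt{1-\frac1{1+x/\pi}}\le C-\frac1{2(1+x/\pi)}.\tag{A.4}$$

*Step 2: if $C$ is close to $1$, some diagonal block has norm close to $C$.* Consider the entire function
$$g(z)=v^\top D^zQD^{-z}v=\sum_{i,j}e^{\eta(i-j)z}\,v_i^\top Q_{ij}v_j .$$
It is bounded on the strip $|\operatorname{Re}z|\le1$. Imaginary powers of $D$ are unitary, so $|g|\le C$ on the two boundary lines. By the three-lines theorem, $|g|\le C$ throughout the strip. Thus $u=C-\operatorname{Re}g$ is nonnegative and harmonic there, with $u(0)=C-1$.

The map $z\mapsto\tan(\pi z/4)$ sends the open strip conformally onto the unit disc. It fixes $0$ and sends $\mathrm i\theta$ to $\mathrm i\tanh(\pi\theta/4)$. Harnack's inequality therefore gives
$$u(\mathrm i\theta)\le\frac{1+\tanh(\pi|\theta|/4)}{1-\tanh(\pi|\theta|/4)}\,u(0)=(C-1)\,e^{\pi|\theta|/2}.$$
Average this over $|\theta|\le\pi/\eta$. The terms of $g$ with $i\ne j$ have mean zero, so
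$$C-\sum_jv_j^\top Q_{jj}v_j\le(C-1)\,\frac{e^x-1}{x}.\tag{A.5}$$

Combining (A.4) and (A.5),
$$C-1\ge\frac{x}{2(1+x/\pi)(e^x-1)}\ge\frac12e^{-x}.$$
The last step uses $1-e^{-x}\le x/(1+x/2)\le x/(1+x/\pi)$. ∎

**Proof of Theorem 5.1.** The instance $A=X=I_k$ shows that (5.1) requires $m\ge k$. We assume this in parts 1 and 2.

*Part 1, upper bound.* Take a $\rho$-banding with at most $\lceil\ln\kappa/\ln\rho\rceil$ bands. In band $j$, apply Lemma A.6 to $\Sigma_j$ and $\mathcal Y_j=\operatorname{col}(\Sigma_j^{-1}U_j^\top[AX]_k)$, obtaining $H_j$. The matrix $\sum_jW_jH_jW_j^\top$ is positive semidefinite, so it equals $S^\top S$ for some $S$ with at most the stated number of rows. Then
$$AX-AS^\top SX=\Phi\,AX,\qquad\Phi=\sum_jU_j\Sigma_j(I-H_j)\Sigma_j^{-1}U_j^\top .$$
By construction, $\Phi[AX]_k=0$ and $\|\Phi\|_2\le1+\varepsilon$. This proves (5.1).

*Part 1, lower bound.* Suppose that $\varepsilon<\frac12\exp(-\pi^2J/(2\ln\kappa))$. By Lemma A.7, we can apply Lemma A.4 to the geometric system with $\mathcal Q=\mathcal Q_m$ and $\beta=1+\varepsilon$. Every sketch with at most $m$ rows has $I-S^\top S\in\mathcal Q_m$. By (A.1), each such sketch violates (5.1) for $A=D$ and $X=X_\gamma$. Thus, if $m$ rows suffice,
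$$m\ge kJ\ge\frac2{\pi^2}\,k\ln\kappa\ln\frac1{2\varepsilon}.$$

The $\Theta$ statement follows by taking $\rho=2$ in the upper bound. For the asymptotic statement, take $\ln\rho=\sqrt{\min\{\ln\kappa,\ln(1/\varepsilon)\}}$. Then $\rho\to\infty$, while $\ln\rho$ is negligible compared with both $\ln\kappa$ and $\ln(1/\varepsilon)$.

*Part 2.* Choose $V$ of dimension at most $k$ with $AV=\operatorname{col}([AX]_k)$. Theorem 3.2 gives an orthogonal projection $P$ of rank at most $m$ such that, for every vector $y$,
$$|A(I-P)Xy|\le\cosh(\ln\kappa/J)\,|(AX-[AX]_k)y|.$$
Writing $P=S^\top S$ with orthonormal rows proves (5.1) whenever $\cosh(\ln\kappa/J)\le1+\varepsilon$.

If instead $\cosh(\ln\kappa/J)>1+\varepsilon$, use the geometric system and the closed set of orthogonal projections in $\mathcal Q_m$. Lemma A.3(2), Lemma A.4 and (A.1) give an instance on which every sketch with at most $m$ orthonormal rows violates (5.1).

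*Part 3.* For the upper bound, apply Theorem 4.1 to the single response $B=AX$, obtaining a sketch $S_0$. Let the rows of $S$ be an orthonormal basis of $\operatorname{row}(S_0A)$. Then $\|AX-AS^\top SX\|_F^2=\mathcal L(S_0,B)$. For the lower bound, take $H=S^\top S$ in (A.3). ∎
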